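# Learning Compact Connected Transformation Groups via Low-Degree Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We aim to recover an unknown compact connected group $G$ of linear transformations of $\mathbb R^d$ from pairs of points related by unknown elements of $G$. We prove that invariant polynomials of degree at most 12 determine the orbits of the semisimple part of $G$, whatever the dimensions of the group and the data. The one condition is that $G$ has no *Hopf summand*, meaning a summand of multiplicity one on which it acts as $Sp(m)Sp(1)$ on $\mathbb H^m$. Twelve is optimal. With $q$ Hopf summands, degree $8q+32$ suffices and degree $q$ can be necessary. For bounded $q$, polynomially many noiseless pairs from any density therefore yield these orbits exactly, in polynomially many arithmetic operations, however large the transformations are. From first-order pairs, the method recovers the orbits of the whole group.

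## 1 Introduction

Continuous transformations, such as rotations and periodic shifts, explain much of the variation between similar data points. Hashimoto, Duchi and Liang [1] proposed learning them without labels, by fitting generator matrices to the displacements between nearest neighbors. Two difficulties remain in this line of work [1–4]. First, the generators and their strengths are both unknown, so the natural objective is nonconvex, and [1] does not show that its relaxation returns the true generators. Second, the linear approximation needs very close neighbors, which become rare as the number of transformations grows.

For compact groups we avoid both difficulties by never estimating the strengths. We find the polynomials that agree on the two points of every pair, and then the matrices that preserve those polynomials. Both steps are linear, and both are familiar [7–9]. The question is which degree to use. Generating all invariants of a group can require exponential degree [12], and any degree that grows with the dimension makes the method superpolynomial.

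Our main result is that degree twelve identifies the orbits of the semisimple part of every compact connected group without Hopf summands. Degree eleven fails in an example of dimension 80. Hopf summands raise the degree at most linearly in their number, and this growth does occur.

When the number of Hopf summands is bounded, this gives an exact learning algorithm with polynomial sample size and arithmetic cost. It needs no knowledge of the group's type, dimension or invariant inner product. The polynomial is large, so the result concerns tractability and is not yet a practical method for images.

## 2 Problem statement

Let $G\subset GL_d(\mathbb R)$ be compact and connected, and let $A_1,\dots,A_K$ be a basis of its Lie algebra $\mathfrak g$. Its *semisimple part* is the commutator subgroup $G'$, with Lie algebra $\mathfrak g'=[\mathfrak g,\mathfrak g]$. The group $G$ is the product of $G'$ and a central torus.

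**Observations.** We see $n$ pairs $(x_i,\bar x_i)$ of one of two kinds.

- *Finite pairs* have $\bar x_i=g_ix_i$ with $g_i\in G$, for example $g_i=\exp(\sum_kt_{ik}A_k)$.
- *First-order pairs*, as in [1], have $\bar x_i=x_i+B_ix_i$ with $B_i=\sum_kt_{ik}A_k$.

We assume only that $(x_i,g_i)_{i\le n}$, or $(x_i,B_i)_{i\le n}$, has a joint density with respect to Lebesgue and Haar measure. Strengths may depend on the points and on each other.

**What can be identified.** Groups with the same orbits produce the same pairs. An example is $SU(2)\subset SO(4)$ on $\mathbb R^4$. We therefore seek the orbits, or equivalently the Lie algebra
$$\bar{\mathfrak g}=\{A: Ax\in\mathfrak gx\ \text{ for all }x\in\mathbb R^d\}.$$
It equals $\mathfrak g$ unless a larger connected group has the same orbits.

**Definition 1.** A *Hopf summand* of $G$ is an irreducible summand of multiplicity one on which $G$ acts as the full group $Sp(m)Sp(1)$ acts on $\mathbb H^m$, by $x\mapsto gxu^{-1}$, for some $m\ge1$.

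The case $m=1$ is $SO(4)$ on $\mathbb R^4$. There are no Hopf summands if $\mathfrak g$ has at most one simple ideal, or no ideal $\mathfrak{su}(2)$. There are also none if the action is complex linear, or is repeated on two or more channels.

## 3 Learning transformations from invariants

### 3.1 Algorithm and guarantees

Write $\mathcal I_D(G)$ for the invariant polynomials of degree at most $D$. Set $D_0=12$, and $D_q=8q+32$ for $q\ge1$.

**Theorem 1.** *Let $G\subseteq H\subset GL_d(\mathbb R)$ be compact and connected, and let $G$ have at most $q$ Hopf summands. If $\mathcal I_{D_q}(G)=\mathcal I_{D_q}(H)$, then $G'x=H'x$ for every $x\in\mathbb R^d$.*

This suggests the following algorithm, with $D=D_q$.

1. Compute the space $\mathcal F$ of polynomials of degree at most $D$ with $f(\bar x_i)=f(x_i)$ for all $i$. For first-order pairs, require $\nabla f(x_i)^\top(\bar x_i-x_i)=0$ instead.
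2. Compute $\mathfrak h=\{A:\nabla f(x)^\top Ax\equiv0\text{ for all }f\in\mathcal F\}$ and $\mathfrak h'=[\mathfrak h,\mathfrak h]$.
3. For first-order pairs, compute $\hat{\mathfrak g}=\mathfrak h'+\sum_i\{A\in\mathfrak h:Ax_i\in\mathbb R(\bar x_i-x_i)\}$.

The number of arithmetic operations is polynomial in $n$ and $r=\binom{d+D}{D}$.

**Theorem 2.** *Suppose $G$ has at most $q$ Hopf summands and $n\ge r$. For either kind of pair, almost surely $\mathfrak g\subseteq\mathfrak h$, and $\mathfrak h'$ generates a group with the same orbits as $G'$. For first-order pairs, almost surely $\hat{\mathfrak g}=\bar{\mathfrak g}$.*

*Proof.* It suffices to show that failure has measure zero, so take independent samples with a positive density. If $f$ is not invariant, its constraint in step 1 is a nonzero analytic function of the sample, on a connected manifold. Each sample therefore almost surely lowers the dimension of the solution space until only invariants remain. Thus $\mathcal F=\mathcal I_D(G)$.

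Since $\mathcal F$ contains a positive definite quadratic form, the identity component $H$ of its pointwise stabilizer is compact. It contains $G$, has Lie algebra $\mathfrak h$, and satisfies $\mathcal I_D(H)=\mathcal I_D(G)$. Theorem 1 gives the first claim.

The $i$th summand in step 3 is $\mathbb RB_i+\mathfrak h_{x_i}$, where $\mathfrak h_x=\{A\in\mathfrak h:Ax=0\}$. The $B_i$ almost surely span $\mathfrak g$. By the principal orbit theorem, the algebras $\mathfrak h_x$ are $H$-conjugate for almost all $x$. Since $H$ acts trivially on $\mathfrak h/\mathfrak h'$, we get $\hat{\mathfrak g}=\mathfrak h'+\mathfrak g+\mathfrak h_x$ for all such $x$.

Hence $\hat{\mathfrak g}x=\mathfrak gx$ almost everywhere, so $\hat{\mathfrak g}$ annihilates every $G$-invariant polynomial. These separate orbits, which gives $\hat{\mathfrak g}\subseteq\bar{\mathfrak g}$. Conversely, any $A\in\bar{\mathfrak g}$ lies in $\mathfrak h$, and so in $\mathfrak g+\mathfrak h_x$. ∎

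Pairs may also be formed from unlabeled data. A neighbor has to lie in the correct orbit, but it need not be close.

**Corollary 1.** *Let $G$ be as in Theorem 2. Suppose the data are unlabeled points $g_{ij}\tilde x_i$, made from at least $r$ templates $\tilde x_i$, and that the templates and group elements have a joint density. On the event that every point has the same template as its nearest neighbor, the finite-pair conclusion holds almost surely for the nearest neighbor pairs.*

*Proof.* There are finitely many ways to select one pair from each template, and Theorem 2 applies to each. Further valid pairs leave $\mathcal F$ unchanged. ∎

### 3.2 One irreducible summand

From now on fix invariant inner products on $V=\mathbb R^d$ and $\mathfrak h$. We view weights as elements of a Cartan subalgebra $\mathfrak t$, so that $Av=i\langle\lambda,A\rangle v$ for $A\in\mathfrak t$.

The complex case gives the intuition. There the *moment map*, defined by $\langle\mu(w),A\rangle=\langle Aw,iw\rangle$, turns a data point into a generator. Let $\rho$ be the largest norm of a weight. For a unit vector $w$, conjugating $\mu(w)$ into $\mathfrak t$ gives
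$$|\mu(w)|^2=\langle\mu(w)w,iw\rangle\le\rho\,|\mu(w)|.\tag{1}$$
We have $|\mu(w)|=\rho$ exactly when $w$ is conjugate to a highest weight vector whose weight has norm $\rho$.

An irreducible real module is of *real type* if its complexification is irreducible. Such a module has no moment map. However, the tensor square of one can usually be built from the Gram matrix $\Gamma(x)\in\mathrm{Sym}(\mathfrak h)$, defined by $\langle\Gamma(x)A,B\rangle=\langle Ax,Bx\rangle$.

**Lemma 1.** *Let $U$ be of real type, with highest weight $\lambda\ne0$ and unit highest weight vector $v\in U_{\mathbb C}$. Suppose $2\lambda$ is neither a root nor a sum of two roots. Then there is an equivariant quartic map $Q:U\to\mathrm{Sym}(\mathfrak h)$ with $Q(x_0)=\lambda\otimes\lambda$ at $x_0=\sqrt2\,\mathrm{Re}\,v$.*

*Proof.* Discard the ideals that act trivially, which include the center. The complex bilinear products $(Av,Bv)$ vanish, because $BAv$ has no component of weight $-\lambda$. So $\langle Ax_0,Bx_0\rangle$ is the real part of the Hermitian product of $Av$ and $Bv$.

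This form is invariant under the maximal torus, and equals $\lambda\otimes\lambda$ on $\mathfrak t$. The plane of a positive root $\alpha$ has an orthonormal basis with $[X,Y]=\alpha$ and $Xv=iYv$. These relations give $|Xv|^2=|Yv|^2=\langle\lambda,\alpha\rangle/2$. Writing $P_\alpha$ for the projection onto that plane,
$$\Gamma(x_0)=\lambda\otimes\lambda+\tfrac12\sum_{\alpha>0}|\langle\lambda,\alpha\rangle|P_\alpha.\tag{2}$$

Let $\Omega=\sum_j\mathrm{ad}_{X_j}\otimes\mathrm{ad}_{X_j}$, for an orthonormal basis $X_j$ of $\mathfrak h$. Then $\Omega(\lambda\otimes\lambda)=-\mathrm{ad}_\lambda^2$, so squaring (2) gives
$$\Gamma(x_0)^2=\big(|\lambda|^2+\tfrac14\Omega\big)(\lambda\otimes\lambda).$$

The operator $\Omega$ vanishes on products of different simple ideals. On the square of an ideal with highest root $\theta$, the Casimir eigenvalue formula gives $\Omega\succeq-|\theta|^2$. Integrality gives $\langle\lambda,\theta\rangle\ge|\theta|^2/2$, and $2\lambda\ne\theta$, so $|\lambda|>|\theta|/2$. We may therefore set $Q(x)=(|\lambda|^2+\Omega/4)^{-1}\Gamma(x)^2$. ∎

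Apart from adjoint modules, the modules of real type that Lemma 1 misses are:

- **(S)** $SO(m)$ on $\mathbb R^m$ for $m\ge5$, $G_2$ on $\mathbb R^7$, $Spin(7)$ on $\mathbb R^8$, and $Spin(9)$ on $\mathbb R^{16}$.
- **(J)** $Sp(m)$ on traceless quaternionic Hermitian matrices for $m\ge3$, and $F_4$ on the octonionic analogue $\mathbb R^{26}$.
- **(B)** $Sp(a)Sp(b)$ on $\mathbb H^{a\times b}$ for $a,b\ge1$.

To see this, note that half a root is a weight only for a long root of $Sp(m)$, whose defining module is not of real type. Two roots from different ideals thus give (B). For two roots in one ideal, either $\lambda=\theta$, or $|\lambda|<|\theta|$ and hence $\langle\lambda,\theta^\vee\rangle=1$. The tables of these fundamental weights give (S) and (J).

**Lemma 2.** *Let $G\subseteq SO(d)$ be compact and connected, with $d\ge2$. If every element of $\mathcal I_{12}(G)$ is constant on the unit sphere, then $G$ is transitive on it.*

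*Proof.* The quadratic invariants show that the action is irreducible. If it has an invariant complex structure, then $|\mu|^2$ is constant. By (1), every unit vector is then conjugate to a highest weight vector, and the torus adjusts its phase.

If Lemma 1 applies, the invariants $\operatorname{tr}Q^2$, $\operatorname{tr}Q^3$ and $\operatorname{tr}Q\Gamma$ have degrees 8, 12 and 6. On the sphere they equal $|\lambda|^4$, $|\lambda|^6$ and $|\lambda|^4$. The first two force $Q(x)=\zeta\otimes\zeta$ with $|\zeta|=|\lambda|$, and the third gives $|\zeta x|=|\lambda|^2$. Every weight has norm at most $|\lambda|$, with equality only for conjugates of $\lambda$. So after conjugation $\zeta=\lambda$ and $x\in\mathrm{span}(\mathrm{Re}\,v,\mathrm{Im}\,v)$. The unit circle of this plane is one orbit of the torus.

Adjoint modules of rank at least two have a second basic invariant of degree at most 8. Type (J) has $\operatorname{tr}x^3$, and type (B) with $a,b\ge2$ has $\operatorname{tr}(xx^*)^2$. The remaining modules are transitive. ∎

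### 3.3 Multiple summands

We outline the proof of Theorem 1 here and give it in full in Sections 6–9. If $H'\ne G'$, then either $G$ misses part of a simple factor of $H$, or it ties two factors together. In both cases we can shrink $H$. We show that the smaller group either has the same semisimple orbits or has a new invariant of low degree. Usually this invariant is a linear function of $Q$, or the inner product of two such maps.

The theorem also separates different answers by a margin that does not depend on $d$.

**Corollary 2.** *Let $G\subseteq H\subseteq SO(d)$ be compact and connected, and let $G$ have at most $q$ Hopf summands. If $G'$ and $H'$ have different orbits, then some $H$-orbit in the unit sphere contains two $G$-orbits at angular distance at least $\pi/(2D_q)$. Also, every compact connected $G\subseteq SO(d)$ that is not transitive on the sphere has $\mathrm{diam}(S^{d-1}/G)\ge\pi/12$.*

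*Proof.* If $f$ has degree at most $D$ and $|f|\le1$ on the sphere, the Bernstein–Szegő inequality on great circles shows that $\arccos f$ is $D$-Lipschitz. Theorem 1 gives a nonzero homogeneous $G$-invariant with zero $H$-average. Scale it so that $\max|f|=f(x)=1$. Then $f\le0$ somewhere on $Hx$. For the second claim, rescale the invariant given by Lemma 2 to have range $[-1,1]$. ∎

## 4 Examples showing sharpness

**Degree eleven fails.** Let $E,\mathbb R^8_+,\mathbb R^8_-$ be the vector and half-spin modules of $Spin(8)$. Let $G=Spin(8)\times SO(9)$ act on $(e,x)\in E\oplus(\mathbb R^8_+\otimes\mathbb R^9)$. Let $H=SO(E)\times SO(\mathbb R^8_+)\times SO(9)$. Both are semisimple and have no Hopf summands. Their orbits differ, because the stabilizer in $Spin(8)$ of a generic $R=xx^\top$ is finite.

The $SO(9)$-invariants of $x$ are polynomials in $R$. Expand a $G$-invariant in spherical harmonics $\mathcal H_j(E)$. If it is not $H$-invariant, it yields a nonzero equivariant map $\Phi:\mathrm{Sym}(\mathbb R^8_+)\to\mathcal H_j(E)$, homogeneous of some degree $k$, with $j\ge1$. The invariant has degree at least $j+2k$. Weights of $\mathrm{Sym}(\mathbb R^8_+)$ have first coordinate at most one, so $k\ge j$.

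The map $\Phi$ is nonzero at some diagonal matrix. Its value there is fixed by the preimage in $Spin(8)$ of the diagonal sign matrices in $SO(\mathbb R^8_+)$. This finite group spans the even Clifford algebra of $\mathbb R^8_+$, for which $E$ is a half-spin module by triality. It therefore acts irreducibly on $E$ and contains $-I$. This rules out $j=1,2,3$, so $j+2k\ge12$. Thus $\mathcal I_{11}(G)=\mathcal I_{11}(H)$.

In particular, for Haar-random transformations, all conditional moments of $\bar x_i$ given $x_i$ agree for the two groups through order eleven.

**Hopf summands cost linear degree.** For $q\ge3$, let $Sp(1)^q$ act on $\mathbb H^q$ by $x_i\mapsto u_ix_iu_{i+1}^{-1}$, with cyclic indices. Harmonics of degree $j$ in $x_i$ have spin $j/2$ under both $u_i$ and $u_{i+1}$. So an invariant must use the same $j$ in every coordinate. Below degree $q$ this forces $j=0$, and the invariants are those of $SO(4)^q$. The orbits differ because $\mathrm{Re}(x_1\cdots x_q)$ is invariant.

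**The torus needs a separate step.** The circle with weights $(1,k)$ on $\mathbb C^2$ has the same invariants through degree $k$ as the diagonal torus. This is why Theorem 1 concerns $G'$, and why the algorithm has step 3.

## 5 Related Work and Discussion

Learning generators from pairs goes back to Rao and Ruderman [2], with later methods in [3, 4]. Cohen and Welling [5] learn tori. Lie PCA [6] is linear, but it uses estimates of whole tangent spaces. Soleymani et al. [10] give a polynomial-time method for discovering a subgroup of a finite group in regression.

Our step 1 is a noiseless form of slow feature analysis [7]. Step 2 is the nullspace computation of Otto et al. [8], and is related to [9]. Karjol et al. [11] point out that such computations are exact only if the retained coefficients distinguish the symmetry. Theorem 1 says which degrees must be retained.

In invariant theory, Solomon [13] classifies irreducible pairs of groups with the same invariants in all degrees. Garibaldi and Guralnick [14] show that a simple group in an irreducible representation is almost always the connected stabilizer of one polynomial. For compact groups, Theorem 1 gives a uniform degree and allows reducible actions of non-simple groups. Low-degree criteria are known for irreducibility of complex symmetric powers [15] and for commutants of tensor squares [16]. The latter involve one transformation acting on several independent vectors, which a pair does not supply. Gorodski et al. [17] prove a diameter gap for all groups acting on spheres of dimension at least two. Corollary 2 gives an explicit constant in the connected case.

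Three questions remain open here. We have not bounded the condition numbers of the linear systems, we recover the central torus only from first-order pairs, and we do not treat noncompact transformations such as blur.

## 6 Classical results and a transitivity test

Besides standard representation theory, we use four published results.

**Spheres** (Montgomery–Samelson and Borel; see [18]). The compact connected linear groups transitive on spheres are $SO(m)$, $U(m)$, $SU(m)$, $Sp(m)$, $Sp(m)U(1)$, $Sp(m)Sp(1)$, and the three other groups in (S).

**Flag manifolds** (Onishchik; see [18, 20]). A proper closed connected subgroup $M$ of a compact simple group $S$ is transitive on a nonzero adjoint orbit only in these cases:

- (a) $Sp(m)\subset SU(2m)$ with $m\ge3$, and the orbit is $\mathbb{CP}^{2m-1}$.
- (b) $G_2\subset Spin(7)$, and the orbit contains a multiple of the highest weight of $\mathbb R^7$.
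- (c) $Spin(2m-1)\subset Spin(2m)$ with $m\ge3$, and the orbit contains a multiple of a half-spin weight.

For $m=4$ in (c), the vector module means the one in which $M$ fixes a vector.

**Subgroups of $F_4$** [19]. The maximal connected subgroups have types $B_4$, $C_3A_1$, $A_2A_2$, $G_2A_1$ and $A_1$. Each is reducible on $\mathbb R^{26}$.

**Blanchard's lemma** [20]. A connected group of automorphisms of a product of connected projective manifolds acts on the factors separately.

**Lemma 3.** *Let $M$ be a nontrivial closed connected subgroup of a compact simple group $S$, and let $\xi\ne0$ be a multiple of an integral weight. If the projection of $\mathrm{Ad}_s\xi$ to $\mathfrak m$ has constant norm, then $M$ is transitive on $\mathrm{Ad}_S\xi$.*

*Proof.* After scaling, the moment map identifies the orbit with the variety $X$ of highest weight lines in an irreducible complex module. The projection to $\mathfrak m$ is the moment map of $M$.

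Let $\zeta$ be an $M$-weight of largest norm $\rho$. The top eigenvalue $\rho^2$ of $-i\zeta$ is attained on $X$, as we see by choosing a chamber of $S$ containing $\zeta$. The constant norm is therefore $\rho$. By (1), every point of $X$ is conjugate to a highest weight line of $M$.

By connectedness, $X$ lies in one $M$-isotypic component $W_\nu\otimes\mathbb C^k$. It thus lies in $X_\nu\times\mathbb{CP}^{k-1}$, where $X_\nu$ is the highest weight orbit of $M$. Being $M$-invariant, $X$ equals $X_\nu\times Y$ for some $Y$.

By Blanchard's lemma, the two factors are $S_{\mathbb C}/P_1$ and $S_{\mathbb C}/P_2$. Choose $P_1,P_2$ to contain a common Borel subgroup. Transitivity on the product gives $\mathfrak p_1+\mathfrak p_2=\mathfrak s_{\mathbb C}$. No proper parabolic containing that Borel contains the lowest root space, so one factor is a point. Since $M$ acts nontrivially on $X$, that factor is $Y$. ∎

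**Notation.** A *factor* of $H$ is a connected simple normal subgroup $S$, named by its simply connected cover. We write $H=SN$, where $N$ is the complementary connected normal subgroup. We let $N$ act trivially on auxiliary $S$-modules.

A nontrivial isotypic component of $V$ is *small* if it is irreducible of type (S), (J) or (B). Otherwise it is *regular*. We say that $S$ *shows* $\xi\ne0$ if some $H$-equivariant polynomial map to $\mathrm{Sym}(\mathfrak s)$, of degree at most four, takes the value $\xi\otimes\xi$.

If $S$ acts nontrivially on a regular component, it shows a highest weight of its action there, through a map on that component. For complex or quaternionic type, use $\mu\otimes\mu$. For a repeated real summand, do the same on $U\oplus U=U_{\mathbb C}$. For an adjoint module use $x\otimes x$, and otherwise use Lemma 1. In each case, project to $\mathrm{Sym}(\mathfrak s)$.

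## 7 The spin cases

**Lemma 4.** *Let $(S,E)$ be $(Spin(7),\mathbb R^8)$, or $(Spin(2m),\mathbb R^{2m})$ with $m\ge3$. Let $L$ be the stabilizer of a unit vector in $E$. Let $W\ne0$ be an $SN$-module with no $S$-fixed vectors. Then one of the following holds.*

1. *Some $SN$-invariant polynomial $F(e,x)$ on $E\oplus W$, of degree at most 4 in $e$ and 8 in $x$, is nonconstant on the unit sphere of $E$ for some $x$.*
2. *As an $S$-module, $W$ is $\mathbb C^4$ for $Spin(6)$, at most two copies of $\mathbb R^7$ for $Spin(7)$, or at most three copies of one half-spin module for $Spin(8)$. In these cases $L$ and $S$ have the same orbits on $W$.*

*Proof.* The last assertion is classical. The group $Sp(2)$ is transitive on $S^7$, $G_2$ on orthonormal pairs in $\mathbb R^7$, and $Spin(7)$ on orthonormal triples in $\mathbb R^8$.

Assume that alternative 1 fails. The Gram matrix of a unit vector $e$ with stabilizer $L$ is a positive multiple of the projection onto $\mathfrak l^\perp$. Pair it with the map that shows the weight of a regular component. Lemma 3 then places that weight in case (b) or (c). A small component cannot be $E$, because of $F=\langle e,x\rangle$. So every highest weight of $S$ on $W_{\mathbb C}$ is $k$ times the vector weight for $Spin(7)$, or $k$ times a half-spin weight for $Spin(2m)$, with $k\ge1$.

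**Case 1: $S=Spin(7)$.** An element of $W$ is a list of harmonic polynomials $x_j$ on $\mathbb R^7$. The group $N$ mixes those of equal degree orthogonally, so
$$R(x)_{ab}=\sum_j\langle\partial_ax_j,\partial_bx_j\rangle\tag{3}$$
is equivariant.

If some $k\ge2$, take $x=\mathrm{Re}(z_1^k+z_2^k)$, for complex coordinates on two orthogonal planes. Then $R$ is a multiple of a projection of rank four, and $(\operatorname{tr}R)I/4-R$ is a multiple of one of rank three. If $W$ contains three copies of $\mathbb R^7$, then $R$ itself can be a projection of rank three.

In either case, an equivariant quadratic map $\Pi$ takes as a value the projection onto the span of orthonormal vectors $a,b,c$. Let $\varphi_e$ be the $G_2$ three-form, which is quadratic in the spinor $e$. Then $F=\langle(\Lambda^3\Pi)\varphi_e,\varphi_e\rangle$ has degrees $(4,6)$, and equals $\varphi_e(a,b,c)^2$ at that point. It takes both values 0 and 1, a contradiction. Only alternative 2 remains.

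**Case 2: $S=Spin(2m)$.** With $A_{ab}$ the standard generators, define an equivariant four-form and an invariant by
$$\omega(x)_{abcd}=\langle A_{ab}x,A_{cd}x\rangle-\langle A_{ac}x,A_{bd}x\rangle+\langle A_{ad}x,A_{bc}x\rangle,$$
$$F(e,x)=\sum_{a,b}\langle\iota_a\iota_e\omega,\iota_b\iota_e\omega\rangle^2.$$
The degrees of $F$ are $(4,8)$. Say that $\omega$ *splits* if it is a nonzero element of $\Lambda^4E_1\oplus\Lambda^4E_2$, for an orthogonal decomposition of $E$ into nonzero subspaces. Then $F(\cdot,x)$ is nonzero and additive across $E_1\oplus E_2$, so it is not a multiple of $|e|^4$. It suffices to find a split value whenever alternative 2 fails.

Let $v_\epsilon$ be a unit extremal vector of weight $k\epsilon/2$, where $\epsilon\in\{\pm1\}^m$. Let $\sigma_i$ be the area form of the $i$th coordinate plane. Polarize $\omega$ and extend it bilinearly. The Hermitian computation in (2) gives
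$$\omega(v_\epsilon,\bar v_\epsilon)=\frac{k(k+2)}4\sum_{i<j}\epsilon_i\epsilon_j\,\sigma_i\wedge\sigma_j.$$
Indeed, for an extremal weight $\lambda$ the coefficient is $\lambda_i\lambda_j+(|\lambda_i+\lambda_j|-|\lambda_i-\lambda_j|)/2$.

Let $\delta$ be $\epsilon$ with its first two signs reversed. Then $\omega_*=\omega(v_\epsilon,\bar v_\epsilon)+\omega(v_\delta,\bar v_\delta)$ splits along $\mathbb R^4\oplus\mathbb R^{2m-4}$. Note that $\omega$ is additive over orthogonal submodules. Also, the weights of $\Lambda^4E$ have zero, two or four nonzero entries, each $\pm1$.

- If some $k\ge2$, take $x=\sqrt2\,\mathrm{Re}(v_\epsilon+v_\delta)$. All other terms of $\omega(x)$ have a weight with an entry $\pm k$, and so vanish. Thus $\omega(x)=\omega_*$. From now on assume all $k=1$.
- If $m=3$ and there are two summands, put $\sqrt2\,\mathrm{Re}\,v_\epsilon$ in one and $\sqrt2\,\mathrm{Re}\,v_\delta$ in the other. The other terms have weights with three nonzero entries, so again $\omega(x)=\omega_*$.
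- If $m=4$ and one half-spin module occurs four times, put the real and imaginary parts of $v_\epsilon$ and $v_\delta$ in the four copies. Again $\omega(x)=\omega_*$.
- If $m=4$ and both half-spin modules occur, collect their copies as the columns of matrices $x_\pm$. With $\gamma_e$ denoting Clifford multiplication, $\|x_-^\top\gamma_ex_+\|^2$ gives alternative 1 directly.
- If $m\ge5$, restrict one summand to $Spin(8)Spin(2m-8)$. It has the form $(\mathbb R^8_+\otimes Y_+)\oplus(\mathbb R^8_-\otimes Y_-)$, and $A_{ab}$ exchanges the two parts when $a\le8<b$. Take $x=s\otimes y\ne0$ in the first part. The Clifford relations give $\omega_{abcd}=3\langle A_{ab}x,A_{cd}x\rangle$ for distinct indices. This vanishes if an odd number of indices are at most 8. It also vanishes for $a,b\le8<c,d$, since $\langle A_{ab}s,s\rangle=0$. On $\mathbb R^8$ it is a nonzero multiple of the Cayley form. So it splits.

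The modules not covered are those in alternative 2. ∎

## 8 Factors of rank one

Assume the hypotheses of Theorem 1. Form a graph whose vertices are the factors $Sp(m)$ of $H$, for $m\ge1$. Each small component of type (B) is an edge. Each small component of traceless Hermitian matrices, including $\mathbb R^5$ for $Sp(2)$, is a half-edge at its vertex.

An edge is *thin* if an endpoint has rank one, and *thick* otherwise. A vertex of rank one is *loose* if $\mathfrak g$ does not project onto its Lie algebra.

A thin edge with no loose endpoint is a Hopf summand of $G$. Indeed, $G$ is transitive on its sphere by Lemma 2 and projects onto each endpoint of rank one. By the list of sphere actions, it acts as all of $Sp(m)Sp(1)$. The summand has multiplicity one for $G$, because equal quadratic invariants give $G$ and $H$ the same invariant subspaces.

**Lemma 5.** *Let $S$ be a factor of rank one that acts trivially on all regular components. Then one of the following holds.*

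1. *There is a nonzero polynomial map $V\to\mathfrak s$ of degree at most $2q+8$, or $V\to\mathrm{Sym}_0(\mathfrak s)$ of degree at most $4q+12$. It is equivariant under $G$ and $S$, and under $H$ if no vertex is loose.*
2. *All vertices connected to $S$ are within distance $q+2$ of it. For every $x\in V$ and $u\in S$, the product of these other vertices contains an element $h$ with $uhx=x$.*

Here $\mathrm{Sym}_0$ denotes traceless symmetric matrices.

*Proof.* Call a vertex other than $S$ an *anchor* if it is loose or acts nontrivially on a regular component. Call a simple path from $S$ *admissible* if only its last edge may be thick and only its last vertex may be an anchor. Its edges other than the first and last are Hopf summands of $G$, so its length is at most $q+2$.

Multiplying the edge matrices along the path, with adjoints where needed, gives a vector $p\in\mathbb H^m$ at its last vertex. This vector transforms as $p\mapsto gpu^{-1}$ and can take any value. Alternative 1 holds in each of the following situations.

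*(i) An admissible path ends at an anchor.* The anchor has a map $Q$ of degree at most four with a value $\xi\otimes\xi\ne0$. For a loose anchor, take a constant map with $\xi$ fixed by $G$. Apply $\eta\mapsto p^*\eta p$ to both tensor factors of $Q$ and take the traceless part. This is nonzero for suitable $p$, and has degree at most $4(q+2)+4$.

*(ii) An edge $w$ off an admissible path joins its last vertex to an earlier one.* Let $p_0$ be the product up to the earlier vertex. Then $\mathrm{Im}(p^*wp_0)$ is a nonzero map of degree at most $2(q+2)$.

*(iii) An admissible path ends at a vertex of rank at least two that has two edges or half-edges, neither being a thin edge of the path.* These give Hermitian matrices $B_1,B_2$, namely $ww^*$ for an edge and the matrix itself for a half-edge. Use $p^*[B_1,B_2]p$, of degree at most $2(q+2)+4$.

This last map is nonzero. If neither edge is on the path, choose noncommuting $B_1,B_2$, and then choose $p$. Otherwise one of them is the thick last edge. Set it equal to $\mathrm{diag}(1,2)$, padded with zeros. Make the other Hermitian matrix $(1,1)^\top(1,1)$, padded likewise, modulo scalars. The commutator is nonzero on $\mathbb H^2$, where $p$ is still arbitrary.

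Suppose none of these situations occurs. By (i) and (iii), every simple path from $S$ is admissible. By (ii), the component of $S$ is a tree. It has no anchors. A vertex of rank at least two has at most one edge or half-edge besides the edge toward $S$, and has none if that edge is thick.

Fix $x$. We choose orthonormal quaternionic bases at the vertices, moving outward from $S$, so that all edge and half-edge matrices are real. Suppose a vertex of rank one has its basis, and let $y\in\mathbb H^m$ be the edge to a child.

- If $m=1$, or the child has nothing further attached, choose a basis in which $y$ is real.
- If it has a further half-edge or thick edge, diagonalize that matrix by a spectral or singular value decomposition. Then rescale the basis vectors by unit quaternions, on both sides of a thick edge, to make $y$ real.
- If $m\ge2$ and it has a further thin edge $y'$, choose the next basis so that $y^*y'$ is real, and apply Gram–Schmidt to $y,y'$.

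In these bases, let every vertex act by the scalar matrix $uI$. This fixes all real matrices, and these vertices act on nothing else. So it fixes $x$. ∎

## 9 Proof of Theorem 1

We induct on $\dim H$. If $G'\ne H'$, we find a smaller compact connected group between $G$ and $H$ whose semisimple part has the same orbits as $H'$. Any such group inherits the hypothesis on invariants.

### Case 1: $G$ does not project onto some factor $S$

Let $M\subsetneq S$ be its projection, so that $G\subseteq MN$, and let $W=\mathfrak sV$. We show that $M'N'$ and $H'$ have the same orbits. It is enough that $M'$ and $S$ do.

**$W$ has a regular component.** For any weight $\xi$ shown by a map $Q$, the invariant $\langle P_{\mathfrak m},Q\rangle$ of $MN$ must be $S$-invariant. Here $P_{\mathfrak m}$ is the projection onto $\mathfrak m$. By Lemma 3 we are in case (a), (b) or (c). A trivial $M$ is excluded by applying this argument to a circle.

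In cases (b) and (c), $M$ is the stabilizer of a vector $e$ as in Lemma 4. Alternative 1 would give an $MN$-invariant $F(e,\cdot)$ of degree at most 8 that is not $S$-invariant. So alternative 2 holds, and the orbits agree.

In case (a), $SU(2m)$ has no small components. So $W$ is a sum of spaces of homogeneous polynomials on $\mathbb C^{2m}$, which $N$ mixes unitarily. Unless $W=\mathbb C^{2m}$, the Hermitian version of (3) takes a value proportional to a projection of rank two. To see this, use $z_1^k+z_2^k$ with $k\ge2$, or $z_1$ and $z_2$ in two copies. Multiplying the traceless part by $i$ and taking its tensor square, we find that $S$ shows a weight whose orbit is the Grassmannian of planes. This contradicts (a). So $W=\mathbb C^{2m}$, where both groups are transitive on spheres.

**All components of $W$ are small, and $S$ has rank at least two.** Suppose $S=Sp(m)$. Then some equivariant map of degree at most two to the traceless Hermitian matrices takes every value $yy^*-I/m$ with $|y|=1$. On the sphere of $\mathbb H^m$, each invariant of $M\,Sp(1)$ of degree at most 12 is an $M$-invariant polynomial of degree at most 6 in this matrix. This follows from the first fundamental theorem for $Sp(1)$. Its pullback to $W$ has degree at most 12 and so is $S$-invariant. The original invariant is therefore constant on the sphere. Lemma 2 and the list of sphere actions force $M=S$, a contradiction.

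If $S=F_4$, then $M$ is reducible on $\mathbb R^{26}$. This gives a new quadratic invariant, again a contradiction.

Otherwise $W$ is a sum of inequivalent modules of type (S), on which $N$ acts trivially. By Lemma 2, $M$ is transitive on the sphere of each, and by the list so is $M'$. If $W$ is irreducible, we are done. The reducible possibilities do not occur:

- For $Spin(9)$, no proper connected subgroup is transitive on the sphere of $\mathbb R^9$.
- For $Spin(7)$, transitivity in $\mathbb R^7$ forces $M=G_2$, which fixes a vector in $\mathbb R^8$.
- For $Spin(8)$, Clifford multiplication maps two of the eight-dimensional modules bilinearly onto the third, so $M$ must be irreducible on all three. But a proper transitive subgroup lies in $Spin(7)$, $U(4)$ or $Sp(2)Sp(1)$. Triality carries these to the reducible groups $SO(7)$, $SO(6)SO(2)$ and $SO(5)SO(3)$.

**All components of $W$ are small, and $S$ has rank one.** Now $M$ lies in a circle. That circle fixes a nonzero vector in each of the irreducible modules $\mathfrak s$ and $\mathrm{Sym}_0(\mathfrak s)$. In alternative 1 of Lemma 5, pairing with this vector would give a $G$-invariant of degree at most $4q+12\le D_q$ that is not $S$-invariant. So alternative 2 holds, and $H'x=N'x$ for all $x$.

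### Case 2: $G$ projects onto every factor

Each simple ideal of $\mathfrak h$ is then the image of exactly one simple ideal of $\mathfrak g$. Since $G'\ne H'$, two factors $S_1,S_2$ come from the same ideal. Identify both with one group $S$. Then $H=S_1S_2N$ and $G\subseteq\Delta N$, where $\Delta$ is the diagonal. We show that $\Delta N'$ and $H'$ have the same orbits.

Call a $\Delta N$-invariant that is not $H$-invariant a *link*. There is no link of degree at most $D_q$. Put $W_i=\mathfrak s_iV$.

For an orthonormal basis $X_j$ of $\mathfrak s$, the quadratic form $\sum_j\langle X_j^{(1)}x,X_j^{(2)}x\rangle$ is $\Delta N$-invariant and has zero average over $S_1$. It is nonzero if both factors act nontrivially on one irreducible summand. Hence $W_1\perp W_2$.

**$S$ has rank one.** No vertex is loose. Suppose both factors have nonzero equivariant maps to the irreducible module $\mathrm{Sym}_0(\mathfrak s)$. Their inner product is then a link, as we see at a point where neither vanishes.

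A factor acting on a regular component has such a map of degree at most four. If $q=0$, there are no thin edges, so both factors have one, a contradiction. If $q\ge1$, alternative 1 of Lemma 5 gives such a map of degree at most $4q+16$, after taking a tensor square if needed. Since $2(4q+16)=D_q$, one factor, say $S_1$, satisfies alternative 2.

The vertex $S_2$ is not connected to $S_1$, since the real part of the product along a shortest path would be a link. Hence $S_1x\subseteq N'x$ for all $x$. It follows that $H'x=\Delta N'S_1x=\Delta N'x$.

**$S$ has rank at least two.** Each small component $U$ has an equivariant map of degree at most four to $\mathrm{Sym}(\mathfrak s)$ that takes the value $P_{\mathfrak l^\perp}$, for the subgroup $L=L(U)$ below.

| $S$ and $U$ | $L(U)$ |
|---|---|
| $Spin(m)$ on $\mathbb R^m$ | $Spin(m-1)$ |
| $G_2$ on $\mathbb R^7$ | $SU(3)$ |
| $Spin(7)$ on $\mathbb R^8$ | $G_2$ |
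| $Spin(9)$ on $\mathbb R^{16}$ | $Spin(8)$ |
| $Sp(m)$ on type (J) or (B) | $Sp(1)Sp(m-1)$ |
| $F_4$ on $\mathbb R^{26}$ | $Spin(9)$ |

The map is a multiple of the Gram matrix, evaluated at a point with stabilizer $L$. For $\mathbb R^{16}$, first apply the quadratic Hopf map to $\mathbb R^9$. For type (B), first apply $x\mapsto xx^*$. The value is as stated because $\mathfrak l^\perp$ is irreducible under $L$.

Pairing maps from $W_1$ and $W_2$ gives invariants of degree at most 8, which cannot be links. This has three consequences.

- **(α)** $W_1$ and $W_2$ do not both have regular components. Otherwise $\langle\xi_1,\mathrm{Ad}_s\xi_2\rangle^2$ would be constant, although the inner product has mean zero and is not identically zero.
- **(β)** They do not have small components with conjugate groups $L$. Otherwise $P_{\mathfrak l^\perp}$ would be $S$-invariant, by Cauchy–Schwarz.
- **(γ)** If one has a regular component, each small component of the other is a module $E$ from Lemma 4. This follows from Lemma 3 and Onishchik's list.

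Nonconjugate groups $L$ occur only for $Spin(7)$ and $Spin(8)$. So after exchanging the indices if necessary, $W_1$ has a small component $E$ as in Lemma 4.

Apply that lemma to $W_2$. Alternative 1 would be a link of degree at most $4+8=12$, so alternative 2 holds. If $W_1=E$, the stabilizer of each $e\in E$ has the same orbits as $S$ on $W_2$. Then $\Delta$ and $S_1S_2$ have the same orbits, and we are done.

Suppose instead that $W_1$ has a further component.

- For $Spin(6)$, both that component and $W_2=\mathbb C^4$ are regular, contrary to (α).
- For $Spin(7)$, that component and $W_2$ are each either regular or a small $\mathbb R^7$. Every combination contradicts (α), (β) or (γ).
- For $Spin(8)$, label the half-spin modules so that $W_2$ consists of copies of $\mathbb R^8_+$. If there is one copy, exchange the indices and use the preceding paragraph with $E=W_2$. Otherwise $W_2$ has a regular component, so by (α) the further component is $\mathbb R^8_+$ or $\mathbb R^8_-$. Projection, or Clifford multiplication with $E$, gives a nonzero equivariant map $y:W_1\to\mathbb R^8_+$ of degree at most two. Write an element of $W_2$ as a matrix $x$ with eight rows. Then $|x^\top y|^2$ is a link of degree at most 6, a contradiction.

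This completes the induction. ∎
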